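# A Short Convergence Proof for Approximation Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Approximation Vector Machine (AVM) of Le, Nguyen, Nguyen and Phung keeps an online kernel model small by replacing incoming instances with nearby core points. Their main theorem bounds the resulting loss of optimality in three cases, according to how the decision to approximate depends on the data and the model. We prove all three cases by one short argument. The original proof and the closest earlier analysis both need a bound on the distance between the iterates and the optimum. We do not, because the approximation error can be charged to the suboptimality that is being estimated. The proof covers every loss in the original theorem, with constants no larger than the original ones. It also shows that the independence assumptions are unnecessary and that the gap is quadratic, rather than linear, in the diameter of the cells in feature space.

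**Keywords:** kernel, online learning, core set, stochastic gradient descent, biased gradient, convergence analysis

## 1 Introduction

A kernel machine trained on a stream by stochastic gradient descent (SGD) may gain a support vector in every round, so its memory and prediction time grow with the stream (Kivinen et al., 2004). Methods that stop this growth alter the gradient step, and their analysis must say how much accuracy the alteration costs.

The AVM of Le et al. (2016) covers the input domain with small cells. In rounds selected by a Bernoulli variable $Z_t$, the core point of a cell stands in for the incoming instance. The main result of that paper, its Theorem 5, bounds the expected suboptimality of the averaged model by $O(\log T/T)$ plus a gap governed by the cell size and the probabilities of approximation.

The original proof uses five auxiliary results. Lemma 21 there bounds five second moments, and Lemma 22 bounds $\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$ by a further induction. Three more results, one of them proved by Lagrange duality, handle the $\ell_2$ loss. The three cases of the theorem are then derived separately.

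In this paper we show that the distance to the optimum need not be bounded. The approximation error in one round is at most a multiple of $Z_t\|\mathbf w_t-\mathbf w^*\|$. By the arithmetic–geometric mean inequality and strong convexity, this is at most a fraction of $f(\mathbf w_t)-f(\mathbf w^*)$ plus a multiple of $Z_t$. The first term moves to the left-hand side. The second contains no other random quantity, so independence plays no role. What remains is the classical proof for exact SGD.

Section 2 discusses earlier analyses, and Section 3 fixes the setting. Section 4 recalls the algorithm and states the results, and Section 5 checks the one condition that we place on the loss. The main proof is in Appendix A. Appendix B compares constants and is not needed for that proof.

## 2 Related Work

Three lines of work supply the background and the tools.

*Strongly Convex SGD.* The telescoping argument for the step size $1/(\lambda t)$ is due to Hazan et al. (2007) and underlies Pegasos (Shalev-Shwartz et al., 2011). Lacoste-Julien et al. (2012) give a compact account for unbiased subgradients. For Lipschitz losses, they also bound the iterates by viewing the update as a convex combination, a device already found in Kivinen et al. (2004). We use both ideas.

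*Budgeted Kernel Learning.* Sutskever (2009) and Wang et al. (2012) treat the control of model size as an error in the gradient. The closest short argument known to us is Theorem 1 of Wang et al., for the Hinge loss (restated by Qaadan and Glasmachers, 2018). Its gap is $2U\bar E$, where $\bar E$ is the mean norm of the errors and $2U$ bounds the distance from the iterates to the optimum. Pham et al. (2017) likewise rely on a distance lemma. Updating the coefficient of a nearby centre appears earlier in the quantized least mean square filter of Chen et al. (2012).

*Biased Gradients.* Absorbing a bias into a progress term is familiar in smooth optimization. For example, Ajalloeian and Stich (2020) obtain an error floor quadratic in the bias from a descent lemma and the Polyak–Łojasiewicz inequality. The AVM objective need not be smooth, and we use quadratic growth for the same purpose. None of these tools is new. Our contribution is to show that together they replace the auxiliary results and case distinctions in the analysis of the AVM.

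## 3 Problem Setting

Let $\mathbb P$ be a distribution on $\mathcal X\times\mathcal Y$. In batch mode it is the empirical distribution of the training set. Let $\Phi:\mathcal X\to\mathcal H$ be the feature map of a kernel $K(x,x')=k(\|x-x'\|^2)$, with $k$ decreasing and $k(0)=1$. In particular $\|\Phi(x)\|=1$. For $\lambda>0$, the objective is

$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\mathbb E_{(x,y)\sim\mathbb P}\big[l(\mathbf w;x,y)\big].$$

It is assumed finite, and $\mathbf w^*$ denotes its minimizer. The loss is convex in $\mathbf w$, and its chosen subgradient $l'(\mathbf w;x,y)$ is a scalar multiple of $\Phi(x)$.

Following Le et al., we allow two kinds of loss. The first is any loss for which, with constants $A\ge0$ and $B>0$,

$$\|l'(\mathbf w;x,y)\|\le A\|\mathbf w\|^{1/2}+B\qquad\text{for all }\mathbf w,x,y.\tag{1}$$

The second is the $\ell_2$ loss $\frac12(y-\langle\mathbf w,\Phi(x)\rangle)^2$ with labels satisfying $|y|\le y_{\max}$. For the $\ell_2$ loss with $\lambda\le1$, let $S$ be the closed ball of radius $y_{\max}\lambda^{-1/2}$ about the origin. In every other case let $S=\mathcal H$.

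We use the standard quadratic growth of a $\lambda$-strongly convex function:

$$\frac\lambda2\|\mathbf w-\mathbf w^*\|^2\le f(\mathbf w)-f(\mathbf w^*).\tag{2}$$

To see it, let $s\in(0,1)$. Minimality and strong convexity give $f(\mathbf w^*)\le(1-s)f(\mathbf w^*)+sf(\mathbf w)-\frac\lambda2s(1-s)\|\mathbf w-\mathbf w^*\|^2$. Subtract $f(\mathbf w^*)$, divide by $s$, and let $s\to0$.

## 4 Approximation Vector Machines and Their Convergence

We recall the algorithm and then state its guarantee.

### 4.1 Coverage and Algorithm

A $\delta$-coverage is a family of cells of diameter at most $\delta$ that covers $\mathcal X$. Each cell has a designated core point. The cells may be fixed in advance or built during the run.

**Algorithm 1** (AVM; Le et al., 2016). Set $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:

1. Draw $(x_t,y_t)\sim\mathbb P$ independently of the earlier rounds, and write $l'(\mathbf w_t;x_t,y_t)=\alpha_t\Phi(x_t)$.
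2. Draw $Z_t\in\{0,1\}$. If $Z_t=1$, let $\tilde x_t$ be the core point of a cell containing $x_t$. Otherwise let $\tilde x_t=x_t$.
3. Set $h_t=\lambda\mathbf w_t+\alpha_t\Phi(\tilde x_t)$ and $\mathbf w_{t+1}=\Pi_S\big(\mathbf w_t-\frac1{\lambda t}h_t\big)$, where $\Pi_S$ is the projection onto $S$.

Output $\overline{\mathbf w}_T=\frac1T\sum_{t=1}^T\mathbf w_t$.

Put $p_t=\mathbb P(Z_t=1)$ and $\delta_\Phi=\sqrt{2(1-k(\delta^2))}\in[0,2]$. Since $\|\Phi(x)-\Phi(x')\|^2=2-2k(\|x-x'\|^2)$, we have

$$\|\Phi(\tilde x_t)-\Phi(x_t)\|\le\delta_\Phi Z_t.\tag{3}$$

Nothing else about the coverage will be used.

### 4.2 Analysis for a Convex Loss Function

The loss enters the analysis through a single number.

**Definition 1** (*admissible constant*). A number $G>0$ is admissible if $\|l'(\mathbf w;x,y)\|\le G$ for all $x,y$ and all $\mathbf w\in S$ with $\lambda\|\mathbf w\|\le G$.

Section 5 shows that, for every loss of Section 3, an admissible $G$ exists and $\mathbf w^*\in S$. Theorem 2 is the basic estimate. Theorem 3, which is Theorem 5 of Le et al., is a special case of it.

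**Theorem 2.** *Let $G$ be admissible, and let $Z_t$ depend in any way on the model and on the data seen so far. For every $\theta\in(0,1)$,*

$$(1-\theta)\,\mathbb E\big[f(\overline{\mathbf w}_T)-f(\mathbf w^*)\big]\le\frac{2G^2(\log T+1)}{\lambda T}+\frac{\delta_\Phi^2G^2}{2\theta\lambda T}\sum_{t=1}^Tp_t.$$

**Theorem 3.** *Let $G$ be admissible, and set*

$$H=4(1+\delta_\Phi)G^2,\qquad M=G^2,\qquad W=\frac{(1+\delta_\Phi)^4G^2}{4\lambda^2}.$$

*Then*

$$\mathbb E\big[f(\overline{\mathbf w}_T)-f(\mathbf w^*)\big]\le\frac{H(\log T+1)}{2\lambda T}+\frac{\delta_\Phi M^{1/2}W^{1/2}}{T}\sum_{t=1}^Tq_t,$$

*where one may take*

*i) $q_t=p_t^{1/2}$ if each $Z_t$ is independent of $\mathbf w_t$;*

*ii) $q_t=p_t$ if each $Z_t$ is independent of $\mathbf w_t$ and $(x_t,y_t)$;*

*iii) $q_t=1$ in general.*

*In fact the strongest choice, $q_t=p_t$, is valid with no independence assumption.*

The original statement asks only for positive constants $H,M,W$, but its proof assigns them values. The next theorem shows that the shorter proof loses nothing there either.

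**Theorem 4.** *The constant $G$ can be chosen so that $H$, $M$ and $W$ are each at most the value assigned in Lemmas 21 and 22 of Le et al. (2016).*

**Remark 5.** Taking $\theta=1/2$ in Theorem 2 gives

$$\mathbb E\big[f(\overline{\mathbf w}_T)-f(\mathbf w^*)\big]\le\frac{4G^2(\log T+1)}{\lambda T}+\frac{2\delta_\Phi^2G^2}{\lambda}\cdot\frac1T\sum_{t=1}^Tp_t.$$

The gap is therefore of order $\delta_\Phi^2$, while the original bound has order $\delta_\Phi$. An example in Appendix B shows that this gap cannot be reduced by more than a factor of four.

**Remark 6.** One could instead follow Wang et al. (2012): estimate $\|\mathbf w^*\|$ as well, place $\mathbf w_t$ and $\mathbf w^*$ in the ball of radius $G/\lambda$, and use its diameter. That route leaves a gap linear in $\delta_\Phi$, with $W=4G^2/\lambda^2$. For the Hinge loss, where $G=1$, this misses the original constant, which tends to $2/\lambda^2$ as $\delta_\Phi\to0$. On the other hand, the bound of Wang et al. holds for each individual sequence, whereas ours uses random sampling, as the theorem of Le et al. does.

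Table 1 summarizes what each argument requires.

| | Le et al. (2016) | Wang et al. (2012) | This paper |
|---|---|---|---|
| Losses | (1) and $\ell_2$ | Hinge | (1) and $\ell_2$ |
| Bound on the iterates | moment induction; a separate one for $\ell_2$ | pathwise | pathwise, common to all losses |
| Bound on the distance to $\mathbf w^*$ | a further induction | radii for $\mathbf w_t$ and $\mathbf w^*$ | not needed |
| Cases for $Z_t$ | three | not applicable | one |
| Gap, in the size of the error | linear | linear | quadratic |

Table 1: Ingredients and conclusions of the three analyses.

## 5 Suitability of Loss Functions

We exhibit an admissible $G$ for each loss. The requirement $\mathbf w^*\in S$ is automatic except where the algorithm projects.

- **Any loss satisfying (1).** Every $G$ with $A\sqrt{G/\lambda}+B\le G$ is admissible, and all large $G$ satisfy this inequality.

- **Hinge, smooth Hinge, Logistic, $\ell_1$ and $\varepsilon$-insensitive losses.** Each is a $1$-Lipschitz function of $\langle\mathbf w,\Phi(x)\rangle$, so $G=1$ is admissible.

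- **$\ell_2$ loss.** Here $\|l'(\mathbf w;x,y)\|\le\|\mathbf w\|+y_{\max}$. Take $G=r+y_{\max}$, where
$$r=\frac{y_{\max}}{\lambda-1}\ \text{ if }\lambda>1,\qquad r=y_{\max}\lambda^{-1/2}\ \text{ if }\lambda\le1.$$
If $\lambda>1$, then $G=\lambda r$, so $\lambda\|\mathbf w\|\le G$ means $\|\mathbf w\|\le r$. If $\lambda\le1$, then $\mathbf w\in S$ means $\|\mathbf w\|\le r$. In both cases $G$ is admissible. In the second case $\mathbf w^*\in S$, because $\frac\lambda2\|\mathbf w^*\|^2\le f(\mathbf w^*)\le f(\mathbf 0)\le\frac12y_{\max}^2$.

## 6 Conclusion

The main theorem on the AVM follows from the classical analysis of strongly convex SGD and one further inequality, which charges the approximation error to the suboptimality. This removes the distance lemma, the moment estimates, the duality argument and the case analysis. The resulting bound holds for every rule for deciding when to approximate, and its gap has the correct order in the cell diameter.

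## Appendix A. Proofs Regarding Convergence Analysis

**Proof of Theorem 2.** Write

$$\mathbf u_t=\mathbf w_t-\mathbf w^*,\qquad f_t(\mathbf w)=\tfrac\lambda2\|\mathbf w\|^2+l(\mathbf w;x_t,y_t),\qquad g_t=\lambda\mathbf w_t+\alpha_t\Phi(x_t).$$

*Step 1: the update is an average.* We have

$$\lambda\Big(\mathbf w_t-\frac{h_t}{\lambda t}\Big)=\Big(1-\frac1t\Big)\lambda\mathbf w_t-\frac1t\,\alpha_t\Phi(\tilde x_t).$$

If $\lambda\|\mathbf w_t\|\le G$, then $|\alpha_t|\le G$ by admissibility, so the right-hand side has norm at most $G$. The projection does not increase norms, and $\mathbf w_1=\mathbf 0$. Hence $\lambda\|\mathbf w_t\|\le G$ and $|\alpha_t|\le G$ for all $t$. With (3), this gives

$$\|h_t\|\le2G,\qquad\|g_t-h_t\|\le\delta_\Phi GZ_t.$$

*Step 2: one round.* The function $f_t$ is $\lambda$-strongly convex and has subgradient $g_t$ at $\mathbf w_t$, so

$$f_t(\mathbf w_t)-f_t(\mathbf w^*)\le\langle h_t,\mathbf u_t\rangle-\frac\lambda2\|\mathbf u_t\|^2+\langle g_t-h_t,\mathbf u_t\rangle.\tag{4}$$

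Since $\mathbf w^*\in S$, we have $\|\mathbf u_{t+1}\|^2\le\|\mathbf u_t-h_t/(\lambda t)\|^2$. Expanding the square gives

$$\langle h_t,\mathbf u_t\rangle-\frac\lambda2\|\mathbf u_t\|^2\le\frac\lambda2\Big((t-1)\|\mathbf u_t\|^2-t\|\mathbf u_{t+1}\|^2\Big)+\frac{2G^2}{\lambda t}.\tag{5}$$

For the last term of (4), use $ab\le\frac{\theta\lambda}2a^2+\frac1{2\theta\lambda}b^2$, then (2) and $Z_t^2=Z_t$:

$$\langle g_t-h_t,\mathbf u_t\rangle\le\|\mathbf u_t\|\,\delta_\Phi GZ_t\le\theta\big(f(\mathbf w_t)-f(\mathbf w^*)\big)+\frac{\delta_\Phi^2G^2}{2\theta\lambda}Z_t.\tag{6}$$

*Step 3: summation.* Insert (5) and (6) into (4) and sum over $t$. The squared distances telescope to $-\frac{\lambda T}2\|\mathbf u_{T+1}\|^2\le0$. As $(x_t,y_t)$ is independent of $\mathbf w_t$, the left-hand side of (4) has expectation $\mathbb E[f(\mathbf w_t)-f(\mathbf w^*)]$.¹ Therefore

$$(1-\theta)\sum_{t=1}^T\mathbb E\big[f(\mathbf w_t)-f(\mathbf w^*)\big]\le\frac{2G^2}\lambda(\log T+1)+\frac{\delta_\Phi^2G^2}{2\theta\lambda}\sum_{t=1}^Tp_t.$$

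Divide by $T$ and use $f(\overline{\mathbf w}_T)\le\frac1T\sum_tf(\mathbf w_t)$. ∎

¹ This expectation is finite, because convexity and admissibility give $|l(\mathbf w_t;x,y)-l(\mathbf 0;x,y)|\le G\|\mathbf w_t\|\le G^2/\lambda$ for all $x,y$.

**Proof of Theorem 3.** If $\delta_\Phi>0$, take $\theta=\delta_\Phi/(1+\delta_\Phi)$ in Theorem 2 and multiply by $1+\delta_\Phi$. If $\delta_\Phi=0$, let $\theta\to0$. This is the stated bound with $q_t=p_t$. All three cases follow, since $p_t\le p_t^{1/2}\le1$. ∎

## Appendix B. Proofs Regarding the Constants

**Proof of Theorem 4.** We use only the definitions of the original constants, which we call $H_0,M_0,W_0$. Let $P>0$ solve $\lambda P=(1+\delta_\Phi)(A\sqrt P+B)$, and put $\Gamma=A\sqrt P+B$. Then

$$H_0=\big(\lambda P+(1+\delta_\Phi)\Gamma\big)^2=4(1+\delta_\Phi)^2\Gamma^2,\qquad W_0^{1/2}=\frac{\delta_\Phi M_0^{1/2}+(M_0\delta_\Phi^2+2H_0)^{1/2}}{2\lambda}.$$

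We first find an admissible $G$ with $G\le\Gamma$ and $G^2\le M_0$.

i) For the Hinge, Logistic, $\ell_1$ and $\varepsilon$-insensitive losses, Le et al. take $A=0$, $B=1$ and $M_0=\max(y_{\max},1)^2$. The choice $G=1$ works.

ii) For any other loss satisfying (1), their bound on $\mathbb E[\alpha_t^2]$ is $M_0=\Gamma^2$, from part ii) of their Lemma 21. The choice $G=\Gamma$ is admissible, because $\lambda\|\mathbf w\|\le\Gamma$ implies $\|\mathbf w\|\le P$.

iii) For the $\ell_2$ loss they take $A=\sqrt r$, $B=y_{\max}$ and $M_0=2(P^2+y_{\max}^2)$, with $r$ as in Section 5. The function $s\mapsto\lambda s/(A\sqrt s+B)$ is strictly increasing. Its value at $r$ is $\lambda r/(r+y_{\max})\le1$, and its value at $P$ is $1+\delta_\Phi$. Hence $r\le P$, and $G=r+y_{\max}$ satisfies $G\le\Gamma$ and $G^2\le M_0$.

With such a $G$, the inequalities $H\le H_0$ and $M\le M_0$ are immediate. Moreover,

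$$M_0\delta_\Phi^2+2H_0\ge G^2(9\delta_\Phi^2+16\delta_\Phi+8)\ge G^2(2+3\delta_\Phi)^2.$$

Since $\delta_\Phi\le2$, it follows that

$$W_0^{1/2}\ge\frac{(2+4\delta_\Phi)G}{2\lambda}\ge\frac{(1+\delta_\Phi)^2G}{2\lambda}=W^{1/2}.\qquad∎$$

**Example for Remark 5.** Take the Hinge loss, so that $G=1$, and let $\lambda>1$. Let $\mathbb P$ be concentrated on one pair $(x,1)$, whose cell has a core point $c$ with $\|x-c\|=\delta$. On the unit ball,

$$f(\mathbf w)=\frac\lambda2\Big\|\mathbf w-\frac{\Phi(x)}\lambda\Big\|^2+1-\frac1{2\lambda},$$

so $\mathbf w^*=\Phi(x)/\lambda$ by convexity. Let every $Z_t$ equal the same Bernoulli variable $Z$, with mean $p$. The iterates have norm at most $1/\lambda<1$, so $\alpha_t=-1$ throughout. For $t\ge2$, the iterate $\mathbf w_t$ is thus $\Phi(c)/\lambda$ if $Z=1$ and $\Phi(x)/\lambda$ if $Z=0$. Consequently

$$\lim_{T\to\infty}\mathbb E\big[f(\overline{\mathbf w}_T)-f(\mathbf w^*)\big]=\frac{p\,\delta_\Phi^2}{2\lambda},$$

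which is one quarter of the gap in Remark 5. ∎
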